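\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\Term}{\mathit{Term}}
\newcommand{\CN}{\mathit{LimInf}(={-}\infty)}
\newcommand{\DI}{\mathit{LimInf}(={+}\infty)}
\newcommand{\NPcoNP}{\mathbf{NP}\cap\mathbf{coNP}}

\begin{document}

\title{A Short Proof for Qualitative Termination in One-Counter Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Br\'azdil, Bro\v{z}ek and Etessami studied one-counter simple stochastic games, which are turn-based and change the counter by at most one per step. They proved that deciding whether the termination value equals $1$ is in $\NPcoNP$, and is in polynomial time when only one of the two players is present. We give a short proof of this theorem. It needs only linear programming, basic facts on supermartingales, and qualitative reachability in finite games. The main idea is to make the player who avoids termination either pay a small fee for each random move or let the opponent choose its outcome. The same idea gives a polynomial-time Turing reduction to Condon's problem. In an appendix we also derive their theorem on limit objectives.
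\end{abstract}

\section{Introduction}

Adding an unbounded counter to a finite stochastic game gives one of the simplest infinite-state models that combine chance and conflict. In a \textbf{one-counter simple stochastic game (OC-SSG)}, each of finitely many control states is random or is owned by one of two players, Max and Min. Each transition adds $-1$, $0$ or $1$ to the counter. Max wants the counter to reach $0$, which is called \emph{termination}, and Min wants to prevent this. A game in which Min (respectively, Max) owns no state is a \emph{maximizing} (respectively, \emph{minimizing}) one-counter Markov decision process (OC-MDP).

We give a new proof of the main theorem of Br\'azdil, Bro\v{z}ek and Etessami~\cite{BBE10}.

\begin{theorem}[Qualitative termination]\label{thm:main}
Consider the problem of deciding, for an OC-SSG, a control state $s$ and a counter value $j>0$, whether the termination game started in $(s,j)$ has value $1$. This problem is in $\NPcoNP$. For maximizing OC-MDPs and for minimizing OC-MDPs it is decidable in polynomial time.
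\end{theorem}

The difficulty lies in zero drift. A fair random walk terminates and a constant counter does not, yet both have mean payoff $0$. We separate them by changing the rule at random states:
\begin{quote}
\emph{Min either pays a fee $\eps>0$ to have the transition drawn at random, or lets Max choose the transition.}
\end{quote}
A constant counter costs Min nothing, because he can let Max choose. A walk with upward drift can afford a small fee. A fair walk gets negative drift under either option.

We apply a classical alternative for mean-payoff operators to this modified game. If Min can afford some positive fee from some state, he has a memoryless strategy that survives from there with positive probability when the counter is large. If he can afford none, Max has a memoryless strategy that terminates almost surely from everywhere. Both kinds of strategy can be recognized in polynomial time, and Theorem~\ref{thm:main} follows by removing states one at a time.

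The modified game also yields a polynomial-time Turing reduction from qualitative termination to Condon's problem~\cite{C92} (Corollary~\ref{cor:condon}). A reduction in the opposite direction was given in~\cite{BBE10}, where this direction was left open.

In~\cite{BBE10}, Theorem~\ref{thm:main} is deduced from a second theorem. It concerns the objectives $\CN$ and $\DI$, which require the $\liminf$ of the accumulated reward to be $-\infty$ and $+\infty$, respectively. Our proof does not use that theorem, but we recover it in the appendix.

\begin{theorem}[Limit objectives]\label{thm:limit}
Let $O$ be $\CN$ or $\DI$. For finite simple stochastic games with rewards in $\{-1,0,1\}$ and rational $p$, deciding whether the value of $O$ at a given state is ${>}\,p$ (or ${\ge}\,p$) is in $\NPcoNP$. For maximizing and for minimizing MDPs the value is computable in polynomial time.
\end{theorem}

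\paragraph{Related work.}
The proof in~\cite{BBE10} first establishes memoryless optimal strategies for the limit objectives. This uses general theorems on submixing objectives~\cite{G07}, on tail objectives~\cite{GH10}, and on passing from one player to two~\cite{GZ09}, together with a random-walk analysis and a procedure that eliminates memory. The proof also calls on energy games and on the algorithms of~\cite{BBEKW10} for maximizing OC-MDPs. We need none of these results. Later work covers parts of that route. The theorem of Gimbert and Kelmendi~\cite{GK14} gives Max memoryless optimal strategies for $\CN$, but does not apply to Min, whose objective is not submixing. Baier et al.~\cite{BBDGS18} treat one-player games with arbitrary integer weights by classifying and transforming end components.

Several of our ingredients are known.
\begin{itemize}
\item Adding a potential to the counter to obtain a (sub)martingale is done in~\cite{BKK11,BBEK11}. The exponential bound of Lemma~\ref{lem:safe} is the classical argument of ruin theory.
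\item Our falling strategies are a two-player form of the ``decreasing'' strategies with non-positive mean payoff of~\cite{BBEKW10}. The two clauses defining safe strategies are local counterparts of the pumping and zero end components of~\cite{BBDGS18}. That paper detects zero end components by perturbing probabilities.
\item Lemma~\ref{lem:alt} is a form of the nonlinear Collatz--Wielandt theorem; see~\cite{N86} and \cite[Lemma~2.8]{AGG12}, and see~\cite{AGS18} for its use in stochastic mean-payoff games. We prove it by the standard vanishing-discount method.
\item The counter threshold of Lemma~\ref{lem:stable} and the treatment of small counter values follow~\cite{BBEKW10,BBE10}. The removal of states is the usual attractor decomposition. The appendix uses the value-class method, as in~\cite{GH10}.
\end{itemize}
Our contribution is the fee, and the observation that it produces the strategies of both players at once (Proposition~\ref{prop:dich}).

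\paragraph{Open problems.}
We do not address the comparison of the termination value with a threshold in $(0,1)$. We also leave open whether Corollary~\ref{cor:condon} holds for many-one reductions.

\paragraph{Outline of paper.}
Section~\ref{sec:prelim} contains the definitions and the three standard facts on which the proof of Theorem~\ref{thm:main} rests. Section~\ref{sec:pot} proves the dichotomy between the players, and Section~\ref{sec:term} deduces Theorem~\ref{thm:main}. The appendix is needed only for Theorem~\ref{thm:limit}.

\section{Preliminaries}\label{sec:prelim}

As in~\cite{BBE10}, we present an OC-SSG as a finite game whose rewards are the changes of the counter.

\begin{definition}
A \textbf{simple stochastic game (SSG) with rewards}, or just a \emph{game}, $\G$, has a finite set $V$ of $n\ge1$ states, split into states of Max, states of Min, and random states. Each state $v$ has a non-empty set $E(v)$ of \emph{transitions} $e=(v,r,u)$, with \emph{reward} $r\in\{-1,0,1\}$ and target $u\in V$. For random $v$, a positive rational probability distribution $\Prob$ on $E(v)$ is given. Transitions from non-random states are called \emph{controlled}.
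\end{definition}

A \emph{run} is an infinite path and a \emph{history} is a finite one. A \emph{strategy} of a player assigns a distribution on $E(v)$ to each history that ends in a state $v$ of that player. It is \emph{pure memoryless} if it always picks the same transition at $v$. Such a strategy \emph{allows} the transitions it picks, and all transitions from states that its player does not own. A player who owns no state has only the \emph{empty} strategy.

A state $s$ and strategies $\sigma$ of Max and $\pi$ of Min determine a probability measure $\mathbb{P}^{\sigma,\pi}_s$ on runs. The \emph{value} of a measurable set $O$ of runs is
\[
\Val^O(s)=\sup_\sigma\inf_\pi \mathbb{P}^{\sigma,\pi}_s(O).
\]
We write $v_t$ for the state at time $t$. The counter $c_t$ is the initial value $c_0$ plus the first $t$ rewards. Let $\Term(j)$ be the event that $c_t=c_0-j$ for some $t\ge0$. The termination value of the \emph{configuration} $(s,j)$ is $\Val(s,j)=\Val^{\Term(j)}(s)$. It equals $1$ for $j=0$ and is non-increasing in $j$.

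\begin{fact}[see \cite{S86}]\label{fact:lp}
Feasibility of a system of weak and strict rational linear inequalities is decidable in polynomial time. A feasible linear program whose objective is bounded below attains its minimum.
\end{fact}

\begin{fact}[see \cite{W91}]\label{fact:mart}
A supermartingale $(Z_t)$ that is bounded below converges almost surely to a finite limit. If $Z_t\ge0$ and $Z_0=1$, then $\mathbb{P}(\exists t: Z_t\ge a)\le 1/a$ for all $a>0$.
\end{fact}

\begin{fact}[see \cite{C92,AHK07}]\label{fact:reach}
In a finite SSG, one can decide in polynomial time whether reaching a given set from a given state has value $1$.
\end{fact}

\section{Potentials}\label{sec:pot}

For a real function $h$ on states, a transition $e=(v,r,u)$, and a random state $v$, put
\[
\Delta_h(e)=r+h(u)-h(v),\qquad D_h(v)=\sum_{e\in E(v)}\Prob(e)\,\Delta_h(e).
\]
These are the increment and the expected increment of $c_t+h(v_t)$.

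\begin{definition}
A pure memoryless strategy $\sigma$ of Max is \textbf{falling} if both of the following hold.
\begin{description}
\item[(F1)] There is $g:V\to\R$ with $\Delta_g(e)\le0$ for every controlled transition $e$ allowed by $\sigma$, and $D_g(v)\le0$ for every random state $v$.
\item[(F2)] If Max follows $\sigma$ and also chooses the transitions at random states, then from every state he can force the first $n^2$ rewards to have a negative sum.
\end{description}
Let $\pi$ be a pure memoryless strategy of Min, and let $U$ be the set of states reachable from $s$ by transitions that $\pi$ allows. Then $\pi$ is \textbf{safe at $s$} if there is a \emph{witness} $h:U\to\R$ such that every $v\in U$ satisfies at least one of the following.
\begin{description}
\item[(S1)] $\Delta_h(e)\ge0$ for every $e\in E(v)$ allowed by $\pi$.
\item[(S2)] $v$ is random and $D_h(v)>0$.
\end{description}
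\end{definition}

We first show what these strategies guarantee and how to recognize them. Then we show that one of the two kinds always exists.

\begin{lemma}\label{lem:fall}
If $\sigma$ is falling, then $\mathbb{P}^{\sigma,\pi}_s(\Term(j))=1$ for all $s$, all $j>0$ and all strategies $\pi$.
\end{lemma}

\begin{proof}
Let $c_0=j$. By (F1), the process $c_t+g(v_t)$, stopped when the counter hits $0$, is a supermartingale that is bounded below. So it converges almost surely. Hence almost every non-terminating run keeps its counter in $[1,B]$ for some integer $B$.

Fix $B$, and let $\rho\in(0,1)$ be a lower bound on the transition probabilities. Using (F2) $B$ times in a row gives a rule for the random states that lowers the counter by at least $B$ in $Bn^2$ steps, whatever Min does. After any history, chance follows this rule for the next $Bn^2$ steps with probability at least $\rho^{Bn^2}$. So the counter stays in $[1,B]$ for $mBn^2$ steps with probability at most $(1-\rho^{Bn^2})^m$, which tends to $0$ as $m\to\infty$. \qed
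\end{proof}

\begin{lemma}\label{lem:safe}
If $\pi$ is safe at $s$, then $\sup_\sigma\mathbb{P}^{\sigma,\pi}_s(\Term(k))\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $h$ be a witness and put $K=1+\max h-\min h$, so that $|\Delta_h|\le K$. Choose $\theta\in(0,1/K]$ with $\theta K^2\le D_h(v)$ at every state $v$ satisfying (S2). We have $\exp(-x)\le1-x+x^2$ for $|x|\le1$, so at such a state
\[
\sum_{e\in E(v)}\Prob(e)\exp(-\theta\Delta_h(e))\le 1-\theta D_h(v)+\theta^2K^2\le1 .
\]
At a state satisfying (S1), every allowed transition has $\exp(-\theta\Delta_h(e))\le1$. Hence, for every $\sigma$,
\[
Z_t=\exp\bigl(-\theta\,(c_t-c_0+h(v_t)-h(s))\bigr)
\]
is a non-negative supermartingale with $Z_0=1$. If $c_t=c_0-k$ then $Z_t\ge\exp(\theta(k-K))$. By Fact~\ref{fact:mart}, $\Term(k)$ has probability at most $\exp(-\theta(k-K))$. \qed
\end{proof}

\begin{lemma}\label{lem:test}
One can decide in polynomial time whether a given pure memoryless $\sigma$ is falling, and whether a given pure memoryless $\pi$ is safe at a given state.
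\end{lemma}

\begin{proof}
Condition (F1) is a linear system. Condition (F2) is checked by $n^2$ rounds of backward induction.

For safety, let $Q\subseteq U$ be a set of random states. Let $L(Q)$ be the linear system in $h$ that requires $D_h(v)\ge0$ on $Q$ and (S1) on $U\setminus Q$. Start with $Q$ equal to the set of all random states of $U$, so that every witness solves $L(Q)$. Suppose that for some $v\in Q$ no solution of $L(Q)$ has $D_h(v)>0$. Then every witness satisfies (S1) at $v$, and so it solves $L(Q\setminus\{v\})$. Delete $v$ from $Q$ and repeat.

If $Q$ becomes empty, a witness exists iff $L(\emptyset)$ is feasible. Otherwise we stop with a solution of $L(Q)$ satisfying $D_h(v)>0$ for each single $v\in Q$. The average of these solutions is a witness. \qed
\end{proof}

Below, inequalities between vectors are meant in every coordinate, and $[-\infty,\infty)$ has its usual topology.

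\begin{lemma}\label{lem:alt}
Let $T$ be a continuous monotone self-map of $[-\infty,\infty)^V$ that preserves $\R^V$ and satisfies $T(h+a)=Th+a$ for all constants $a\in\R$. Then
\begin{description}
\item[(i)] $Th<h$ for some $h\in\R^V$, or
\item[(ii)] $Th\ge h$ for some $h$ that is not identically $-\infty$.
\end{description}
\end{lemma}

\begin{proof}
Suppose that (i) fails. Since $T$ is monotone and commutes with adding constants, it is non-expansive on $\R^V$ in the maximum norm. So for $\lambda\in(0,1)$ the contraction $\lambda T$ has a fixed point $f_\lambda\in\R^V$. Its largest coordinate $m_\lambda$ is non-negative, because otherwise $Tf_\lambda=f_\lambda/\lambda<f_\lambda$. Hence $h_\lambda=f_\lambda-m_\lambda$ satisfies
\[
Th_\lambda=f_\lambda/\lambda-m_\lambda\ge h_\lambda/\lambda .
\]
The vectors $h_\lambda$ lie in the compact space $[-\infty,0]^V$ and have maximum $0$. A limit point $h$ as $\lambda\to1$ has maximum $0$ and satisfies $Th\ge h$. \qed
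\end{proof}

\begin{proposition}\label{prop:dich}
In every game, Max has a falling strategy, or Min has a strategy that is safe at some state.
\end{proposition}

\begin{proof}
For $\eps>0$, define the operator of the game with fee $\eps$. With $e=(v,r,u)$ ranging over $E(v)$ and $x_e=r+h(u)$, let
\[
(T_\eps h)(v)=
\begin{cases}
\min_e x_e & \text{if $v$ belongs to Max},\\[2pt]
\max_e x_e & \text{if $v$ belongs to Min},\\[2pt]
\max\bigl\{\,\min_e x_e,\ \sum_e\Prob(e)\,x_e-\eps\,\bigr\} & \text{if $v$ is random}.
\end{cases}
\]
(Max takes minima because he wants a low counter.) Lemma~\ref{lem:alt} applies to each $T_\eps$, which leaves two cases.

\smallskip\noindent
\emph{Case 1: for some $\eps>0$, there is $h\not\equiv-\infty$ with $T_\eps h\ge h$.}
Let $\pi$ pick transitions that maximize $x_e$. Consider a state $v$ with $h(v)>-\infty$. Either all allowed transitions from $v$ have $x_e\ge h(v)$, or $v$ is random and $\sum_e\Prob(e)x_e\ge h(v)+\eps$. Either way, $h$ is finite at the targets of all allowed transitions from $v$, and $v$ satisfies (S1) or (S2). So $\pi$ is safe at every state where $h$ is finite.

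\smallskip\noindent
\emph{Case 2: for every $\eps>0$, there is $h_\eps\in\R^V$ with $T_\eps h_\eps<h_\eps$.}
Let $\sigma_\eps$ pick transitions that minimize $x_e$ for $h=h_\eps$. Then:
\begin{itemize}
\item every controlled transition allowed by $\sigma_\eps$ has $\Delta_{h_\eps}<0$;
\item every random state $v$ has a transition with $\Delta_{h_\eps}<0$, and $D_{h_\eps}(v)<\eps$.
\end{itemize}
There are finitely many pure memoryless strategies, so some $\sigma$ equals $\sigma_\eps$ for arbitrarily small $\eps$. We show that $\sigma$ is falling.

Consider the following linear program in $(g,y)$, where $e$ ranges over the controlled transitions allowed by $\sigma$, and $v$ over the random states:
\begin{equation}\label{eq:lp}
\text{minimize } y\quad\text{subject to}\quad y\ge0,\quad \Delta_g(e)\le0,\quad D_g(v)\le y .
\end{equation}
The pair $(h_\eps,\eps)$ is feasible whenever $\sigma_\eps=\sigma$. So the infimum is $0$, and by Fact~\ref{fact:lp} it is attained. This is (F1).

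For (F2), fix one $\eps$ with $\sigma_\eps=\sigma$, and let Max choose transitions with $\Delta_{h_\eps}<0$ at random states. Then every transition taken has $\Delta_{h_\eps}<0$, so every cycle of such transitions has reward at most $-1$. A path of $n^2$ transitions decomposes into simple cycles and a simple path of at most $n-1$ transitions. The cycles contain more than $n(n-1)$ transitions, so there are at least $n$ of them. The total reward is therefore at most $(n-1)-n<0$. \qed
\end{proof}

\section{Termination}\label{sec:term}

Fix a game $\G$. We first record that value $1$ can be tested at a stopping time.

\begin{lemma}\label{lem:stop}
Start in $(s,j)$, and let $\tau\le\infty$ be a stopping time with $c_t>0$ for all $t<\tau$. Let $H$ be the event that $\tau<\infty$ and $\Val(v_\tau,c_\tau)=1$. Then $\Val(s,j)=1$ iff $\Val^H(s)=1$.
\end{lemma}

\begin{proof}
Suppose that $\Val^H(s)=1$, and let $\eta\in(0,1)$. Max secures $H$ with probability at least $1-\eta$, and at time $\tau$ he switches to an $\eta$-optimal strategy for termination. This gives $\Val(s,j)\ge(1-\eta)^2$.

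Suppose that $\Val^H(s)<1-\eta$ for some $\eta>0$. Since $V$ is finite and each $\Val(v,\cdot)$ is non-increasing, there is $\delta>0$ such that every configuration has value $1$ or value less than $1-\delta$. Against any $\sigma$, Min can make $H$ fail with probability at least $\eta$. If it fails because $\tau=\infty$, the run does not terminate. If it fails with $\tau<\infty$, Min switches to a reply to the remainder of $\sigma$ that avoids termination with probability at least $\delta$. So $\Val(s,j)\le1-\eta\delta$. \qed
\end{proof}

Let $W_j=\{v\mid\Val(v,j)=1\}$ and $W=\bigcap_j W_j$.

\begin{lemma}\label{lem:stable}
$W_j=W$ for all $j\ge n$.
\end{lemma}

\begin{proof}
For $Y\subseteq V$, consider the event that the counter reaches $c_0-1$, and first does so at a state of $Y$. Let $\Phi(Y)$ be the set of states where this event has value $1$. Lemma~\ref{lem:stop} gives $W_{j+1}=\Phi(W_j)$ for all $j\ge0$. So the chain $V=W_0\supseteq W_1\supseteq\cdots$ is constant from the first $j$ with $W_j=W_{j+1}$, and this $j$ is at most $n$. \qed
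\end{proof}

We compute $W$ by shrinking a set $X\supseteq W$. A state $v\in X$ \emph{leaks} if it belongs to Max and all its transitions leave $X$, or if it does not belong to Max and one of its transitions leaves $X$. If $X\ne\emptyset$ and no state leaks, the transitions inside $X$ form a game $\G[X]$, which only Max can leave.

\begin{lemma}\label{lem:remove}
Let $W\subseteq X\subseteq V$ and $v\in X$.
\begin{enumerate}
\item If $v$ leaks, then $v\notin W$.
\item If no state leaks and Min has a strategy in $\G[X]$ that is safe at $v$, then $v\notin W$.
\item If no state leaks and Max has a falling strategy in $\G[X]$, then $X=W$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stable}, $\Val(u,c)<1$ whenever $u\notin X$ and $c\ge n$. Item~1 follows by applying Lemma~\ref{lem:stop} to $(v,n+1)$ with $\tau=1$.

For item~2, let $\pi$ be the safe strategy. By Lemma~\ref{lem:safe}, there is $k$ such that $\pi$ keeps the probability of $\Term(k)$ from $v$ in $\G[X]$ at most $1/2$. Start $\G$ in $(v,n+k)$, and let Min follow $\pi$. Let $\tau$ be the first time that the counter equals $n$ or the state is outside $X$. The event $H$ then requires the counter to drop by $k$ while the run stays in $X$. This has probability at most $1/2$ against every strategy of Max: redirecting his moves that leave $X$ gives a strategy in $\G[X]$, and does not lower the probability of any history inside $X$. By Lemma~\ref{lem:stop}, $v\notin W_{n+k}$.

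For item~3, the falling strategy keeps the run in $X$, so $X\subseteq W$ by Lemma~\ref{lem:fall}. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
It suffices to compute $W$. Indeed, for $j\ge n$ we have $\Val(s,j)=1$ iff $s\in W$. For $j<n$, apply Lemma~\ref{lem:stop} to the first time that the counter is $0$ or $n$. It shows that $\Val(s,j)=1$ iff reaching $(V\times\{0\})\cup(W\times\{n\})$ from $(s,j)$ has value $1$ in the finite game on $V\times\{0,\dots,n\}$ with levels $0$ and $n$ absorbing. Fact~\ref{fact:reach} decides this in polynomial time.

\smallskip\noindent\emph{Two players.}
Start with $X=V$ and repeat the following.
\begin{enumerate}
\item Remove leaking states from $X$ until none is left. If $X=\emptyset$, output $X$ and stop.
\item In $\G[X]$, guess either a falling strategy, or a state $v$ and a strategy that is safe at $v$. Check the guess by Lemma~\ref{lem:test}, and abort if it is wrong.
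\item In the first case, output $X$ and stop. In the second, remove $v$ from $X$.
\end{enumerate}
This takes polynomial time. By Lemma~\ref{lem:remove}, $W\subseteq X$ holds throughout and every output equals $W$. By Proposition~\ref{prop:dich}, some sequence of guesses produces an output. That sequence certifies the answer, whether it is yes or no. So the problem is in $\NPcoNP$.

\smallskip\noindent\emph{Maximizing OC-MDPs.}
Here Min has only the empty strategy, so step~2 needs no guess. Test whether this strategy is safe at some state of $\G[X]$. If it is not, Proposition~\ref{prop:dich} guarantees a falling strategy, and we output $X$.

\smallskip\noindent\emph{Minimizing OC-MDPs.}
Let $R$ be the set of states reachable from a state $v$. No transition leaves $R$, so $\G[R]$ has the same values as $\G$. We claim that $v\in W$ iff the empty strategy of Max is falling in $\G[R]$, which Lemma~\ref{lem:test} decides. If it is falling, then $v\in W$ by Lemma~\ref{lem:fall}. If it is not, then Proposition~\ref{prop:dich} and Lemma~\ref{lem:safe} give a state of $R$ outside $W$. By item~1 of Lemma~\ref{lem:remove} with $X=W$, no transition leaves $W$. Hence $v\notin W$. \qed

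\medskip
Condon's problem asks whether the reachability value of a finite SSG is at least $1/2$. An oracle for it can replace the guesses above.

\begin{corollary}\label{cor:condon}
The problem of Theorem~\ref{thm:main} is polynomial-time Turing reducible to Condon's problem.
\end{corollary}

\begin{proof}
We use two further results. First, a piecewise affine non-expansive self-map $T$ of $\R^X$ has vectors $h,\chi$ with $T(h+t\chi)=h+(t+1)\chi$ for all large $t$~\cite{K80}; in particular $\chi=\lim_k T^k(0)/k$. Second, the values of a finite turn-based stochastic mean-payoff game with rational data in binary are computable in polynomial time with an oracle for Condon's problem~\cite{AM09}.

The optima of the feasible programs~\eqref{eq:lp}, over all games $\G[X]$ and all $\sigma$, have bit length bounded by a fixed polynomial in the size of $\G$~\cite{S86}. So we can write down an $\eps>0$ that is smaller than every positive optimum. In step~2, consider $T_\eps$ for $\G[X]$. It describes two moves of a mean-payoff game: Min's decision about the fee (a dummy move at non-random states), and then the transition. That game has values $\chi/2$, so the oracle gives us $\chi$. Let $m=\max\chi$.

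If $m<0$, then $T_\eps(h+t\chi)<h+t\chi$ for large $t$. As in Case~2 of Proposition~\ref{prop:dich}, we get a $\sigma$ that satisfies (F2) and for which~\eqref{eq:lp} has optimum at most $\eps$. The optimum is then $0$, so $\sigma$ is falling and we output $X$.

If $m\ge0$, subtract $tm$ from both sides of $T_\eps(h+t\chi)=h+(t+1)\chi$ and let $t\to\infty$. This gives $T_\eps h^*=h^*+m\ge h^*$, where $h^*$ equals $h$ on $\{\chi=m\}$ and $-\infty$ elsewhere. By Case~1, we may remove any state with $\chi(v)=m$. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGG12} M.~Akian, S.~Gaubert, A.~Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{Int. J. Algebra Comput.} 22, 2012. arXiv:0912.2462.

\bibitem{dA97} L.~de Alfaro. \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.

\bibitem{AHK07} L.~de Alfaro, T.~Henzinger, O.~Kupferman. Concurrent reachability games. \emph{Theoret. Comput. Sci.} 386, 2007.

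\bibitem{AGS18} X.~Allamigeon, S.~Gaubert, M.~Skomra. Solving generic nonarchimedean semidefinite programs using stochastic game algorithms. \emph{J. Symbolic Comput.} 85, 2018. arXiv:1603.06916.

\bibitem{AM09} D.~Andersson, P.~B.~Miltersen. The complexity of solving stochastic games on graphs. \emph{ISAAC}, 2009.

\bibitem{BBDGS18} C.~Baier, N.~Bertrand, C.~Dubslaff, D.~Gburek, O.~Sankur. Stochastic shortest paths and weight-bounded properties in Markov decision processes. \emph{LICS}, 2018. arXiv:1804.11301.

\bibitem{BBE10} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami. One-counter stochastic games. \emph{FSTTCS}, 2010. arXiv:1009.5636.

\bibitem{BBEK11} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, A.~Ku\v{c}era. Approximating the termination value of one-counter MDPs and stochastic games. \emph{ICALP}, 2011. arXiv:1104.4978.

\bibitem{BBEKW10} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, A.~Ku\v{c}era, D.~Wojtczak. One-counter Markov decision processes. \emph{SODA}, 2010. arXiv:0904.2511.

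\bibitem{BKK11} T.~Br\'azdil, S.~Kiefer, A.~Ku\v{c}era. Efficient analysis of probabilistic programs with an unbounded counter. \emph{CAV}, 2011.

\bibitem{C92} A.~Condon. The complexity of stochastic games. \emph{Inform. and Comput.} 96, 1992.

\bibitem{G07} H.~Gimbert. Pure stationary optimal strategies in Markov decision processes. \emph{STACS}, 2007.

\bibitem{GH10} H.~Gimbert, F.~Horn. Solving simple stochastic tail games. \emph{SODA}, 2010.

\bibitem{GK14} H.~Gimbert, E.~Kelmendi. Two-player perfect-information shift-invariant submixing stochastic games are half-positional. arXiv:1401.6575, 2014.

\bibitem{GZ09} H.~Gimbert, W.~Zielonka. Pure and stationary optimal strategies in perfect-information stochastic games. Preprint, 2009.

\bibitem{K80} E.~Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. \emph{Math. Oper. Res.} 5, 1980.

\bibitem{N86} R.~D.~Nussbaum. Convexity and log convexity for the spectral radius. \emph{Linear Algebra Appl.} 73, 1986.

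\bibitem{S86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{W91} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:limit}}

Rewards on states can be moved to their outgoing transitions, so we keep the model of Section~\ref{sec:prelim}. Let $O$ be $\CN$ or $\DI$. Neither objective depends on a finite prefix of the run.

Say that a player \emph{wins from $s$} if he has a pure memoryless strategy that achieves his objective from $s$ almost surely against all strategies. Max's objective is $O$, and Min's is its complement. A player \emph{wins everywhere} if one such strategy works for all $s$.

Suppose a player uses a strategy that wins everywhere in a subgame. Then he also achieves his objective on almost all runs of the full game that eventually use only transitions of the subgame. To see this, condition on a history and redirect the opponent's exits, as in Lemma~\ref{lem:remove}.

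\begin{lemma}\label{lem:D}
In every game, Max wins everywhere or Min wins from some state. The same holds with the players exchanged.
\end{lemma}

\begin{proof}
For $O=\CN=\bigcap_j\Term(j)$, the first claim follows from Proposition~\ref{prop:dich} and Lemmas~\ref{lem:fall} and~\ref{lem:safe}.

For $O=\DI$, negate the rewards, so that $O$ becomes $c_t\to-\infty$. Define $T$ like $T_\eps$, but with $(Th)(v)=\sum_e\Prob(e)x_e$ at random states, and apply Lemma~\ref{lem:alt}.

In case~(i), let Max minimize $x_e$. The increments of $c_t+h(v_t)$ are bounded, and their conditional means are at most a negative constant. By the strong law for bounded martingale differences~\cite{W91}, Max wins everywhere.

In case~(ii), start where $h$ is finite and let Min maximize $x_e$. Then $c_t+h(v_t)$ is a submartingale with bounded increments. Stopped on exceeding an integer $B$, it is bounded above, so it has a finite limit almost surely. On a run with $c_t\to-\infty$ the process stays below some $B$. Such runs therefore have probability $0$, and Min wins.

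We prove the second claim by induction on $n$. By the first claim, we may assume that Min wins from some $s$ with a strategy $\pi$. Then $\pi$ wins from every state of the set $U$ reachable from $s$ by allowed transitions, because Max can reach each of them with positive probability. Start with $X=V\setminus U$ and remove leaking states one at a time. At a removed state of Min, choose a transition that left $X$ at the time of removal. From every removed state, the run then enters $U$ within $n$ steps with probability at least $\rho^n$, with $\rho$ as in Lemma~\ref{lem:fall}.

If the final $X$ is non-empty and Max wins from a state of $\G[X]$, he also wins from it in $\G$. Otherwise $X$ is empty or, by induction, Min wins everywhere in $\G[X]$. Combine Min's strategies on $U$, on the removed states and on $X$. Almost every run enters $U$ or eventually stays in $X$, so Min wins everywhere. \qed
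\end{proof}

\begin{lemma}\label{lem:opt}
Both players have pure memoryless optimal strategies for $O$.
\end{lemma}

\begin{proof}
We argue for Max. The argument for Min is the same, with the complement of $O$ and the second claim of Lemma~\ref{lem:D}.

Let $q(v)=\inf_\pi\sup_\sigma\mathbb{P}^{\sigma,\pi}_v(O)\ge\Val^O(v)$. At states of Max, states of Min and random states, $q$ is respectively the maximum, the minimum and the average of its values at the successors. For each $a>0$ in the range of $q$, form a game $\G_a$ on the class $\{q=a\}$. Delete the controlled transitions that leave the class. Call a random state a \emph{border} state if it has a transition leaving the class, and replace its transitions by a loop whose reward makes $O$ hold.

Suppose that Min wins from a state $v$ of $\G_a$. His strategy then allows no path from $v$ to a border state. In $\G$, let him follow it until Max leaves the class, necessarily for a state of smaller $q$, and then play nearly optimally. This gives $q(v)<a$, a contradiction. So by Lemma~\ref{lem:D}, Max wins everywhere in each $\G_a$.

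Let $\sigma$ combine these strategies, with arbitrary choices where $q=0$. Against any $\pi$, the process $q(v_t)$ is a submartingale with finitely many values. So almost surely it is eventually equal to a constant $q_\infty$. Each visit to a border state changes $q$ with probability at least $\rho$, so almost surely there are only finitely many such visits. Hence almost every run with $q_\infty>0$ eventually stays in some $\G_a$, and satisfies $O$. Therefore
\[
\mathbb{P}^{\sigma,\pi}_s(O)\ \ge\ \mathbb{P}^{\sigma,\pi}_s(q_\infty>0)\ \ge\ \mathbb{E}^{\sigma,\pi}_s(q_\infty)\ \ge\ q(s),
\]
and $\sigma$ is optimal. \qed
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:limit}.}
Consider first an MDP. An \emph{end component} is a strongly connected sub-MDP that contains all transitions of its random states. We use three standard facts~\cite{dA97}. The maximal end components are computable in polynomial time. Under every strategy, almost every run eventually stays in one of them. Maximal reachability probabilities are computable in polynomial time.

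View a maximal end component $C$ as a game of its own. The player can move almost surely between any two of its states, so the value of $O$ is constant on $C$. By Lemma~\ref{lem:D} it is $0$ or $1$, and the proof of that lemma tells us which.
\begin{itemize}
\item Let $O=\CN$. A minimizing $C$ has value $1$ iff the empty strategy of Max is falling. A maximizing $C$ has value $0$ iff the empty strategy of Min is safe at some state. Lemma~\ref{lem:test} decides both conditions.
\item Let $O=\DI$, with $T$ as in the proof of Lemma~\ref{lem:D}. A minimizing $C$ has value $1$ iff $Th<h$ has a real solution. A maximizing $C$ has value $0$ iff $Th\ge h$ has a real solution; here the set on which a solution is finite is closed under transitions, so it is empty or all of $C$. Both systems are linear, because $T$ involves no minima in the first case and no maxima in the second.
\end{itemize}
The best probability with which the player achieves his objective is the maximal probability of reaching a component in which he achieves it almost surely. So the value is computable in polynomial time.

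For two players, guess a pure memoryless strategy for each, and compute the values at $s$ of the two MDPs obtained by fixing one of these strategies. They bound $\Val^O(s)$ from below and from above. By Lemma~\ref{lem:opt}, they coincide for some guess. Such a guess certifies the exact value, and hence either answer to the comparison with $p$. \qed

\end{document}
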